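# Inference of Visible Automata with Compound Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which kinds of assignment statements a robot can infer by experimentation. Rivest and Schapire gave a polynomial-time procedure for environments of $n$ visible variables in which every action overwrites each variable with a copy of another. We allow the new value to be any expression over a fixed finite repertoire of operations on a finite set, and we classify all such repertoires.

There are exactly two obstructions to efficient inference. If the repertoire can express arbitrarily long conjunctions, then $2^{\Omega(n)}$ actions are required. If it cannot, but some equation couples counters belonging to different primes, then $2^{(\log n)^{1+\epsilon}}$ actions are required, even when there is only one basic action. In every other case a deterministic procedure finds a perfect model in polynomial time, with no reset and no teacher.

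The middle case occurs: for counters modulo 6 with zero-test lamps, the number of actions needed is superpolynomial but subexponential. The general lower bound rests on two Boolean functions that differ at a single point, one of low degree modulo $p$ and the other of low degree modulo other prescribed primes.

Categories and Subject Descriptors: F.1.1 [**Computation by Abstract Devices**]: Models of Computation; I.2.6 [**Artificial Intelligence**]: Learning

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Finite algebras, inductive inference, planned experiments, simple-assignment automata

## 1. *Introduction*

We study a robot that can see every state variable of its environment but does not know what its actions do.

Rivest and Schapire [1994, Sect. 5] solved this problem for *simple* assignments $x_i\leftarrow x_j$. With $n$ binary variables and $k$ basic actions, their robot needs only $kn^2$ actions, although there may be exponentially many global states. We ask how far from simple the assignments may be. Could they add two variables, multiply them in a group, or light a lamp when a counter reaches zero?

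We answer this question for every finite repertoire of operations (Theorem 2). Long conjunctions are an expected obstacle, since they hide a single state among exponentially many. The second obstacle is arithmetic. For example, counters modulo $m$ with zero-test lamps can be inferred in polynomial time if and only if $m$ is a prime power.

In Section 3, we give a bounded-size representation of assignments and use it to state the classification. Section 4 presents the inference procedure, and Section 5 proves the lower bounds. In Section 6, we treat some particular repertoires.

## 2. *Previous Work*

Angluin [1987] showed how to infer automata with a reset and a teacher who supplies counterexamples. Rivest and Schapire [1993] removed the reset, and Beimel et al. [2000] treated linear automata in Angluin's model. Learnability has also been studied as a function of an underlying algebra, by Gavaldà et al. [2006] for expressions over monoids and by Idziak et al. [2010] for invariant relations. In those two settings the learner does not have to steer a system to the point it wishes to examine. We know of no earlier classification for the problem considered here.

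The parameter that we call height is essentially the eluder dimension of Russo and Van Roy [2013], which Wen and Van Roy [2013] applied to deterministic control. Our planner combines it with the pruned search of Tzeng [1992] and the useful experiments of Rivest and Schapire [1994].

The absence of long conjunctions is a variant of *supernilpotence*. For algebras with a Mal'cev operation, such as groups and rings, supernilpotence leads to prime-power factors and to polynomials of bounded degree [Aichinger and Mudrinski, 2010; Kawałek and Krzaczkowski, 2020]. General finite algebras need not have such factors, and this is the source of our second obstruction. Kearnes and Szendrei [2020] studied the general case by means of twins, a tool that we borrow. Lemma 2 combines arguments of Higman [1967] and Barrington et al. [1990].

Barrington et al. [1994] found polynomials of degree $O(\sqrt w)$ modulo 6 that vanish at just one point of $\{0,1\}^w$. Grolmusz [2000] used them to build large matching vector families. These polynomials do not suffice for our lower bound, which needs two functions that are *equal* at all points but one. We start from their construction and from the device of composing functions of low degree in different characteristics; see Sun et al. [2020] for work on such degrees. Section 6.2 adapts the rank-halving argument of Bhowmick et al. [2014].

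## 3. *Automata with Compound Assignments*

3.1 REPERTOIRES AND ENVIRONMENTS. A *repertoire* is a finite set $A$ of at least two values, together with finitely many operations on $A$. A *rule* is a function $A^n\to A$ computed by an expression in variables, constants, and these operations. The expression may be of any size.

The repertoire is fixed throughout, and *bounded* means bounded by a constant depending only on it. We single out one value $0\in A$.

An *environment* has $n$ variables, an initial state in $A^n$, and a set $B$ of $k$ basic actions. Action $b$ applies a map $f_b:A^n\to A^n$ whose coordinates are rules. We write $xa$ for the state reached from $x$ by the action sequence $a$.

The robot sees the whole state after every action. It must halt with a *perfect model*, that is, with maps $h_b$ that agree with $f_b$ at every state reachable from the current one.

Our procedure is deterministic and makes no assumption about connectivity. Our lower bounds use strongly connected environments, and they apply to randomized procedures that succeed with probability $2/3$.

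3.2 CONJUNCTIONS. A *$d$-cube* is a map $\{0,1\}^d\to A^n$ each of whose coordinates depends on at most one bit. A rule is a *$d$-fold conjunction* if, on some $d$-cube, it takes one value at a single vertex and a second value at all other vertices.

The repertoire is *conjunction-free* if for some $d\ge2$ it has no $d$-fold conjunction. By fixing bits, we see that it then has no longer conjunction either. In Sections 3.3 and 3.4, we assume that this holds and fix such a $d$.

3.3 TWINS AND CONTROLS. A rule $F(x,z)$, where $x$ is a tuple and $z$ is a single variable, gives a unary rule $F_x$ for each value of $x$. Two unary rules are *twins* if they arise in this way from the same $F$. Composing twins with twins gives twins, since we may use disjoint tuples of parameters. The *rank* of a unary rule is the size of its image.

For an idempotent unary rule $e$ with image $U$, let

$$G_e=\{(ef)|_U : f\text{ is a twin of }e\}.$$

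A *control* for $e$ is a map $\pi:A^n\to G_e$ such that $\pi(x)(e(z))$ is a rule.

The set $G_e$ contains the identity and is closed under composition. Controls include the constant maps, and they are closed under pointwise products and under substitution of rules for variables. If some $F_x$ equals $e$, then $x\mapsto(eF_x)|_U$ is a control. In particular, for each $\gamma\in G_e$, some control takes both values $1$ and $\gamma$.

LEMMA 1. *Each $G_e$ is a nilpotent group of permutations of $U$. Idempotent twins have the same rank.*

PROOF. Let $f$ be a twin of $e$, and let $h$ be an idempotent power of $efe$. Then $h$ is a twin of $e$, say $H_s=e$ and $H_t=h$, and $eh=he=h$. If $(ef)|_U$ is not a permutation, then $h(u)\ne u$ for some $u\in U$. With each $x_i\in\{s,t\}$, the rule

$$H_{x_1}H_{x_2}\cdots H_{x_d}(u)$$

equals $u$ when all $x_i=s$, and equals $h(u)$ otherwise. This is a $d$-fold conjunction, which is impossible.

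Thus $G_e$ is a permutation group, and $f$ has rank at least $|U|$. If $f$ is idempotent, symmetry gives equality.

Given $\gamma_1,\dots,\gamma_d\in G_e$, take controls on disjoint tuples, the $i$th having values $1$ and $\gamma_i$. Their iterated commutator is a control. On the resulting $d$-cube, it equals $[\gamma_1,\dots,\gamma_d]$ at one vertex and $1$ elsewhere. If this element moved a point of $U$, we would have a conjunction. Hence $G_e$ is nilpotent. □

A finite nilpotent group is the direct product of its Sylow subgroups. We write $\gamma_p$ for the $p$-component of $\gamma$, where $p$ ranges over the primes up to $|A|$. Since $\gamma_p$ is a fixed power of $\gamma$, the $p$-component $\pi_p$ of a control is again a control.

A function $A^n\to\mathbb F_p$ has *degree* at most $D$ if it is a sum of functions that each read at most $D$ coordinates. A map from $A^n$ to a set of bounded size is *$p$-low* if the indicator of each value has bounded degree over $\mathbb F_p$. Single coordinates are $p$-low, and so is any function of boundedly many $p$-low maps.

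LEMMA 2. *For every control $\pi$, the map $\pi_p$ is $p$-low.*

PROOF. We may assume that $\pi$ takes values in the Sylow $p$-subgroup $H$. Let $x^I$ be $x$ with all coordinates outside $I$ set to $0$. Go through the sets $I\subseteq\{1,\dots,n\}$ in order of size, each time replacing $\pi(x)$ by the control

$$\sigma_I(x)^{-1}\pi(x),\qquad\text{where }\sigma_I(x)=\pi(x^I).$$

By induction, after step $I$ the control equals $1$ at every point whose support is $I$ or an earlier set.

If $|I|\ge d$, then $\sigma_I$ is identically $1$. Otherwise $\sigma_I(x)\ne1$ for some $x$ with support $I$, and switching its coordinates between $0$ and $x_i$ gives a conjunction. The original control is therefore a product of $H$-valued functions $\sigma_I$, each reading fewer than $d$ coordinates.

Write this product as $\prod(1+(\sigma_I-1))$ in the group algebra $\mathbb F_p[H]$. The augmentation ideal of this algebra is nilpotent, so any product of $|H|$ factors $\sigma_I-1$ vanishes. On expanding, the coefficient of each element of $H$ has degree less than $d|H|$. These coefficients are the required indicators. □

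3.4 THE REPRESENTATION THEOREM. A *scheme* $\Phi$ is an expression tree that may also contain unary nodes called *dials*. Each dial is labeled by an idempotent unary rule $e$. When set to $\gamma\in G_e$, it computes $z\mapsto\gamma(e(z))$.

The joint settings of the dials form a nilpotent group $\Gamma_\Phi$, the product of their groups. We write $\Phi(x,\gamma)$ for the value of the tree. A control for $\Phi$ consists of one control for each dial.

THEOREM 1. *There is a constant $c$ such that every rule can be written as $\Phi(x,\pi(x))$, where $\Phi$ is a scheme with at most $c$ nodes and $\pi$ is a control for it.*

PROOF. Among all representations of the rule by a scheme and a control, take one with the fewest nodes. The operations have bounded arity, so it suffices to bound the depth.

Each segment of a root-to-leaf path transforms the value entering it by a unary rule $C_x$, where $C(x,z)$ is a rule. Color the segment by the map $C_{(0,\dots,0)}$, and put $m=|A|^{|A|}$. By Ramsey's theorem, a sufficiently long path contains $2m+2$ consecutive nonempty segments whose colors all equal one idempotent $e$. Let $U=e(A)$.

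Let $\alpha_x,\beta_x,\omega_x$ be the composites of the outer $m$, the middle two, and the inner $m$ segments. All composites of these segments are twins of $e$.

Fix $x$, and drop it from the notation. Two of the $m+1$ prefix products of $\alpha$ coincide. Thus some prefix $W$ satisfies $W=WY$, where $Y$ is a nonempty product of segments. We may replace $Y$ here by an idempotent power, which has rank $|U|$ by Lemma 1. Hence $\alpha$ has rank at most $|U|$.

Since $e\alpha$ permutes $U$, it follows that $e$ is injective on the image of $\alpha$. Therefore

$$\alpha=\alpha\,(e\alpha|_U)^{-1}e\alpha,$$

as one checks by applying $e$ to both sides. The same identity holds for $\omega$. Consequently

$$\alpha\beta\omega=\alpha\,\rho\,e\,\omega,\qquad
\rho=(e\alpha|_U)^{-1}\,(e\alpha\beta\omega|_U)\,(e\omega|_U)^{-1}.$$

As a function of $x$, each factor of $\rho$ is a control. We can therefore replace the two middle segments, with their side branches, by one dial controlled by $\rho$. This contradicts minimality. □

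3.5 THE CLASSIFICATION. A conjunction-free repertoire *separates primes* if, for any two schemes $\Phi,\Psi$ and any fixed $x$, the set

$$R_x=\{(\gamma,\gamma')\in\Gamma_\Phi\times\Gamma_\Psi:\ \Phi(x,\gamma)=\Psi(x,\gamma')\}\tag{1}$$

is the product of its projections to the Sylow subgroups of $\Gamma_\Phi\times\Gamma_\Psi$. In other words, every equation between schemes can be checked one prime at a time.

THEOREM 2. *Fix any repertoire.*

(1) *If it is conjunction-free and separates primes, its environments can be inferred deterministically in time polynomial in $n$ and $k$.*

(2) *If it is conjunction-free and does not separate primes, then for some $\epsilon>0$ and all large $n$, inference requires $2^{(\log n)^{1+\epsilon}}$ actions, even for $k=1$.*

(3) *If it is not conjunction-free, inference requires $2^{\Omega(n)}$ actions, even for $k=2$.*

The three parts are proved in Sections 4.3, 5.3, and 5.1, respectively.

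3.6 AN EXAMPLE: THE LAMP WORLD. In the *Lamp World modulo $m$*, a value consists of a counter and a lamp. Thus $A=\mathbb Z_m\times\{0,1\}$, and the operations are

$$(u,s)+(u',s')=(u+u',0),\qquad \mathrm{test}(u,s)=(0,[u=0]).$$

(Brackets denote the truth value, 0 or 1, of a statement.) Every rule is a variable, a constant, $(L,0)$, or $(0,[L=0])$, where $L$ is affine in the counters.

On a cube of dimension at least $m$, the value of $L$ at any vertex recurs at another vertex, since any $m$ residues have a nonempty subsequence with sum zero. So the repertoire is conjunction-free.

From the list of rules, each $G_e$ is trivial or consists of translations of the counter. If $m$ is a prime power, only one prime is involved, and we are in case (1).

Otherwise, take $e(u,s)=(u,0)$, for which $G_e=\mathbb Z_m$. The equation $\mathrm{test}(\gamma(0,0))=(0,0)$ has solution set $\mathbb Z_m\setminus\{0\}$. This is not a product, and we are in case (2).

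## 4. *Our Inference Procedure*

4.1 PLANNING EXPERIMENTS. Suppose we have a family of *closed* subsets of $A^n$ that includes $\varnothing$ and $A^n$ and is stable under intersection. Let $\mathrm{cl}(X)$ be the least closed set containing $X$. The *height* $\ell$ is the greatest length of a sequence in which no point lies in the closure of its predecessors.

Suppose we also have a class of functions $A^n\to A$, called *hypotheses*, with two properties.

(H1) For each rule and each set of states, some hypothesis agrees with the rule on that set.

(H2) For each hypothesis $h$, rule $f$, and $n$-tuple of rules $g$, the set $\{x:h(g(x))=f(g(x))\}$ is closed.

The procedure of Figure 1 keeps a set $X_b$ of states at which it has observed the effect of $b$.

```
X_b ← ∅ for each b
repeat
   for each b, choose a tuple h_b of hypotheses agreeing with f_b on X_b
   T ← a list holding the current state, whose path is empty
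   for each x in T (including later additions) and each b do
      if x ∉ cl(X_b) then
         execute path(x) followed by b, and record the result
         add x to X_b, and begin the next round
      else if h_b(x) ∉ cl(T) then
         append h_b(x) to T, with path path(x)b
   output the maps h_b and halt
```

FIG. 1. The inference procedure.

THEOREM 3. *The procedure outputs a perfect model after at most $k\ell^2$ actions.*

PROOF. By (H2) with $g$ the identity, $h_b=f_b$ on $\mathrm{cl}(X_b)$. Hence every recorded path leads where it is supposed to. The list $T$ and each set $X_b$ have at most $\ell$ members. So there are at most $k\ell$ experiments, each of length at most $\ell$.

At termination, $T\subseteq\mathrm{cl}(X_b)$ and $f_b(T)\subseteq\mathrm{cl}(T)$ for all $b$. For an action sequence $a$, the set

$$Z_{a,b}=\{x:h_b(xa)=f_b(xa)\}$$

is closed by (H2). We show by induction on $|a|$ that it contains $T$. For empty $a$, this holds because $T\subseteq\mathrm{cl}(X_b)$. If $a=b'a'$ and $x\in T$, then $xb'\in\mathrm{cl}(T)\subseteq Z_{a',b}$, so $x\in Z_{a,b}$.

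Since $T$ contains the current state, the model is perfect. □

One valid choice is always available: the hypotheses are the rules, and the closed sets are the solution sets of systems of equations between rules. We call its height the *equational height*. For simple assignments it is at most $n+1$, which recovers the $O(kn^2)$ bound.

That choice does not by itself give polynomial time. Already in the Lamp World modulo 3, finding a rule that fits given data includes graph 3-coloring. We need a larger class of hypotheses that can be fitted by linear algebra and still satisfies (H2).

4.2 WHAT EACH PRIME CAN SEE. For the rest of Section 4, the repertoire is conjunction-free and separates primes.

Let $\theta_p$ be the equivalence relation on $A$ generated by all pairs

$$\big(g(u),\ g(\lambda u)\big),\tag{2}$$

where $g$ is a unary rule, $e$ is an idempotent unary rule, $u\in e(A)$, and $\lambda\in G_e$ has order prime to $p$. We write $x/\theta_p$ for the tuple of classes of the coordinates of $x$.

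LEMMA 3.

(a) *For each rule $f$, the map $x\mapsto f(x)/\theta_p$ is $p$-low.*

(b) *For each control $\pi$, the value $\pi_p(x)$ depends only on $x/\theta_p$.*

(c) *For each scheme, $\Phi(x,\gamma)=\Phi(x,\gamma')$ if and only if $\Phi(x,\gamma_p)=\Phi(x,\gamma'_p)$ for all $p$. The truth of the equation for $p$ depends on $x$ only through $x/\theta_p$.*

PROOF. (a) Unary rules preserve $\theta_p$ by construction. Changing one argument at a time, we see that all rules do. Replacing the setting of a dial by its $p$-component does not change its output modulo $\theta_p$. Thus $\Phi(x,\gamma)$ and $\Phi(x,\gamma_p)$ are equivalent. Now apply Theorem 1 and Lemma 2.

(b) It suffices to compare two states that differ in one coordinate by a pair (2). Let $\eta(j)$ be the value of $\pi_p$ when this coordinate is $g(\lambda^ju)$. Then $\eta$ has a period prime to $p$.

Take a control $\kappa$ having values $1$ and $\lambda$. Substitute $g(\kappa(z_1)\cdots\kappa(z_N)u)$ for the coordinate in question, using disjoint tuples $z_i$, and substitute constants for the other coordinates. The result is a control whose $p$-component on an $N$-cube is $\eta(|y|)$, where $|y|$ is the number of ones in $y$.

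By Lemma 2, the indicators of $\eta(|y|)$ have degree at most some $D$ independent of $N$. Being symmetric, they are linear combinations of $\binom{|y|}{i}$ for $i\le D$. By Lucas's theorem, any power of $p$ exceeding $D$ is therefore a period of $\eta$. Having two coprime periods, $\eta$ is constant.

(c) Apply (1) to two copies of $\Phi$. The set $R_x$ is a product and contains the identity. So it contains an element if and only if it contains each $p$-component of that element. This is the first claim.

For the second, again let two states differ in coordinate $i$ by a pair (2). Replace each leaf $x_i$ by an expression for $g$, in which every occurrence of the variable is replaced by a new dial applied to $u$. Setting all new dials to $1$ gives the first state, and setting them all to $\lambda$ gives the second.

Compare the settings $\gamma_p$ and $\gamma'_p$ of the old dials by applying the first claim to this enlarged scheme. The equations for primes other than $p$ hold trivially. The equation for $p$ is the same in both cases, since $\lambda_p=1$. □

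4.3 FITTING HYPOTHESES. Our hypotheses are the functions $\Phi(x,\rho(x))$, where $\Phi$ has at most $c$ nodes and $\rho:A^n\to\Gamma_\Phi$ satisfies the following condition. Each $\rho_p$ is a function of $x/\theta_p$, and its indicators have degree at most $D_1$ over $\mathbb F_p$ as functions on $(A/\theta_p)^n$. The map $\rho$ need not be a control.

LEMMA 4. *For a suitable constant $D_1$, given the values of a rule $f$ on a set $X$, a hypothesis agreeing with them can be found in time polynomial in $n$ and $|X|$.*

PROOF. Try each of the $O(n^c)$ schemes $\Phi$, fixing an ordering of $\Gamma_\Phi$. For each $x\in X$, find a setting $\gamma$ with $\Phi(x,\gamma)=f(x)$. Reject the scheme if there is none. Let $\rho^x_p$ be the first element $\delta$ of the Sylow $p$-subgroup for which $\Phi(x,\delta)=\Phi(x,\gamma_p)$. By Lemma 3(c), this element does not depend on the choice of $\gamma$, and

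$$\Phi\Big(x,\prod_p\rho^x_p\Big)=f(x).$$

For each $p$ and each $\delta$ in the Sylow $p$-subgroup, seek a function $\varphi_\delta:(A/\theta_p)^n\to\mathbb F_p$ of degree at most $D_0$ that equals $[\rho_p^x=\delta]$ on $X$. This is a linear system of polynomial size.

If all the systems are solvable, define $\rho_p(x)$ to be the first $\delta$ with $\varphi_\delta(x/\theta_p)=1$, or the identity if there is none. This fits the data. The indicators of $\rho_p$ have degree at most a bounded multiple $D_1$ of $D_0$.

It remains to show that some scheme succeeds. Write $f=\Phi(x,\pi(x))$ as in Theorem 1. For this scheme, $\rho^x_p$ is defined for every $x$ and is a function of the leaves and of $\pi_p(x)$. It is therefore $p$-low. By Lemma 3(b,c), it depends only on $x/\theta_p$. Restricting to class representatives shows that its indicators have bounded degree on $(A/\theta_p)^n$. We take this bound as $D_0$. □

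LEMMA 5. *There is a constant $D_2$ such that each set in* (H2) *is the common zero set of functions $\varphi_p:A^n\to\mathbb F_p$ of degree at most $D_2$, one for each prime $p\le|A|$.*

PROOF. Let $h=\Phi(x,\rho(x))$. Replace each leaf $x_i$ of $\Phi$ by the representation of $g_i$ from Theorem 1. This expresses $h(g(x))$ by a scheme with at most $c^2$ nodes.

The $p$-components of its settings are $p$-low. For the new dials, this is Lemma 2. For the old ones, each indicator of $\rho_p(g(x))$ is a sum of functions of at most $D_1$ of the maps $g_i(x)/\theta_p$, so Lemma 3(a) applies.

Represent the rule $f(g(x))$ by Theorem 1 as well, and form the set $R_x$ of (1) for the two schemes. It depends only on the boundedly many coordinates of $x$ that occur at leaves. Let $\varphi_p(x)$ be $0$ if the $p$-component of the joint setting lies in the $p$-projection of $R_x$, and $1$ otherwise. This is a function of boundedly many $p$-low maps. Since $R_x$ is a product, the equation holds exactly when all $\varphi_p(x)$ vanish. □

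PROOF OF THEOREM 2(1). Take the closed sets to be the intersections of zero sets of functions of degree at most $D_2$ over the fields $\mathbb F_p$, $p\le|A|$. For each $p$, these functions are spanned by at most $(|A|n+1)^{D_2}$ products of indicators $[x_i=u]$.

A state lies in $\mathrm{cl}(X)$ exactly when, over every one of these fields, its vector of products lies in the span of the vectors of $X$. Thus $\ell=O(n^{D_2})$, and membership in a closure can be tested by Gaussian elimination. Lemmas 4 and 5 give (H1) and (H2). Each of the at most $k\ell+1$ rounds of Figure 1 takes polynomial time, and Theorem 3 gives correctness. □

## 5. *Lower Bounds*

We say that a bit is *displayed* if, for every pair $(u,u')\in A^2$, some variable holds $u$ when the bit is $0$ and $u'$ when it is $1$. Environments can be padded to any larger size with constant variables.

5.1 REPERTOIRES WITH LONG CONJUNCTIONS.

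PROOF OF THEOREM 2(3). Display a register $y$ of $d$ bits, initially zero, using $|A|^2d$ variables. One action rotates the register, and another flips its first bit. Both are simple assignments.

Add one more variable, the lamp. In the environment $\mathcal E$ it always holds a value $u$. In the environment $\mathcal E_s$, where $s\ne0$, it holds $u'\ne u$ when $y=s$ and holds $u$ otherwise. A $d$-fold conjunction, evaluated on the updated register, provides the lamp's rule. All these environments are strongly connected.

Suppose a procedure executes at most $T$ actions. For some $s\ne0$, its run on $\mathcal E$ visits $s$ with probability at most $T/(2^d-1)$. A run that avoids $s$ and is correct for $\mathcal E$ is also a run on $\mathcal E_s$, where it is incorrect. Hence $2/3-T/(2^d-1)\le1/3$, and $T\ge(2^d-1)/3$. □

5.2 TWO FUNCTIONS THAT DIFFER AT ONE POINT. Fix a prime $p$ and a nonempty finite set $S$ of other primes. For a Boolean function, let $\deg_p$ be its degree over $\mathbb F_p$, and let $\deg_S$ be the maximum of $\deg_q$ over $q\in S$. Constants in this subsection depend on $p$ and $S$.

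LEMMA 6. *There is an $\epsilon\in(0,1/2]$ such that, for every $w$:*

(a) *some Boolean functions $g,h$ on $\{0,1\}^w$ satisfy $g(y)h(y)=[y=0]$, with $\deg_pg$ and $\deg_Sh$ both $O(w^{1-\epsilon})$;*

(b) *the space of all functions $\{0,1\}^w\to\mathbb F_p$ is spanned by Boolean functions $\psi$ with $\deg_S\psi=O(w^{1-\epsilon})$.*

PROOF. First let $S=\{q\}$. Following Barrington et al. [1994], take the least powers $p^i$ and $q^j$ exceeding $\sqrt w$. Let $g$ and $h$ test whether these powers divide $|y|$. By Lucas's theorem, the degrees are less than $p^i$ and $q^j$. This gives (a).

For (b), use the identity

$$\sum_{a\in\mathbb F_q^w}\big([a\cdot y=0]-[a\cdot y=1]\big)=q^w[y=0].$$

Each bracket on the left has degree at most $q-1$ over $\mathbb F_q$, and $q^w$ is invertible modulo $p$. Complementing bits gives the indicators of the other points.

Now suppose the lemma holds for $S$, and add a prime $q$. We may take $w=m^2$, since surplus bits can be fixed to zero. Divide the bits into blocks $B_1,\dots,B_m$ of size $m$. Use unprimed letters for the $m$-bit functions for $S$, and primed letters for those for $\{q\}$. For (a), take

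$$g\big([B_1\ne0],\dots,[B_m\ne0]\big)\prod_i g'(B_i)
\qquad\text{and}\qquad
h\big(1-h'(B_1),\dots,1-h'(B_m)\big).$$

If some $g'(B_i)=0$, then $y\ne0$ and the product of these functions is zero. Otherwise $h'(B_i)=[B_i=0]$ for all $i$, and the product is $[y=0]$.

For (b), the products $\prod_i\psi'_i(B_i)$ span all functions. Each is a function of the $m$ bits $\psi'_i(B_i)$, and so is a linear combination of functions $\psi(\psi'_1(B_1),\dots,\psi'_m(B_m))$.

In each composition above, the inner and outer degrees are at most $m$, and over each relevant field one of them is $O(m^{1-\epsilon})$. So the lemma holds for $S\cup\{q\}$ with $\epsilon/2$. □

THEOREM 4. *There is an $\epsilon>0$ such that, for every $w$, there are Boolean functions $P,Q$ on $\{0,1\}^w$ with*

$$P(y)-Q(y)=[y=0],\qquad \deg_pP=O(w^{1-\epsilon}),\qquad \deg_SQ=O(w^{1-\epsilon}).$$

PROOF. Let $\epsilon_0$ be the constant of Lemma 6. Take an integer $t$, and put $s=\lceil t^{\epsilon_0/2}\rceil$ and $w=st^2$. We construct $P$ and $Q$ with degrees $O(t^2)$. This suffices, since $w\ge t^{2+\epsilon_0/2}$ and other values of $w$ are obtained by fixing bits to zero.

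Divide the bits into blocks $B_{ij}$ of size $t$, for $i\le t$ and $j\le s$. With $g,h$ from Lemma 6(a), put

$$z_i=1-\prod_jg(B_{ij}),\qquad v_{ij}=1-h(B_{ij}).$$

Then $y=0$ if and only if $z=0$ and $v=0$. By Lemma 6(b), we can write

$$[z=0]=\sum_{r=1}^Kc_r\psi_r(z)\quad\text{over }\mathbb F_p,$$

where $K\le2^t$ and $\deg_S\psi_r=O(t^{1-\epsilon_0})$.

Identify $\mathbb F_p^t$ with the field of order $p^t$, and choose distinct elements $\xi_1,\dots,\xi_K$ of this field. Regard the $s$ columns of $v$ as the coefficients of a polynomial $V_v$ of degree less than $s$. Define

$$L=\sum_r c_r\,[V_v(\xi_r)=0]\,\psi_r(z)\in\mathbb F_p,\qquad P=[L\ne0],\qquad Q=P\cdot[v\ne0].$$

When $v=0$, we have $L=[z=0]$. Hence $P-Q=[y=0]$.

Consider the degree of $P$ over $\mathbb F_p$. Each $[V_v(\xi_r)=0]$ is a function of $t$ linear forms in $v$, and each $v_{ij}$ reads $t$ bits. So this bracket has degree $O(t^2)$ in $y$. Each $\psi_r(z)$ is a function of the $st$ bits $g(B_{ij})$, and so has degree $O(st^{2-\epsilon_0})$. Since $P=L^{p-1}$, we get $\deg_pP=O(t^2)$.

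Now work over $\mathbb F_q$, where $q\in S$. A nonzero polynomial $V_v$ has fewer than $s$ roots. Therefore

$$Q=\sum_{v^*\ne0}[v=v^*]\,F_{v^*}(z),$$

where each $F_{v^*}$ is a function of fewer than $s$ of the $\psi_r$. Thus $F_{v^*}$ has degree $O(st^{1-\epsilon_0})$ in $z$. Each $z_i$ reads $st$ bits, so the degree of $F_{v^*}$ in $y$ is $O(s^2t^{2-\epsilon_0})=O(t^2)$. Finally, $[v=v^*]$ is a function of the $st$ bits $h(B_{ij})$, and has degree $O(st^{2-\epsilon_0})$. Hence $\deg_qQ=O(t^2)$. □

5.3 REPERTOIRES THAT DO NOT SEPARATE PRIMES.

PROOF OF THEOREM 2(2). Take schemes $\Phi,\Psi$ and fixed values at their leaves for which the set $R$ of (1) is not a product. Then there are $\sigma,\tau\in R$ and a prime $p$ such that replacing the $p$-component of $\sigma$ by that of $\tau$ gives an element outside $R$. Write $\sigma^{-1}\tau=\lambda\mu$, where $\lambda$ is its $p$-component. The elements $\lambda$ and $\mu$ commute, and

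$$\sigma\in R,\qquad\sigma\lambda\mu\in R,\qquad\sigma\lambda\notin R.$$

Let $S$ be the set of primes dividing the order of $\mu$, which is nonempty. Take $P,Q,\epsilon$ from Theorem 4. The setting $\sigma\lambda^{P(y)}\mu^{Q(y)}$ lies in $R$ if and only if $y\ne0$.

If an integer is congruent to $b\in\{0,1\}$ modulo a prime $q$, then its $q^{j-1}$th power is congruent to $b$ modulo $q^j$. By this and the Chinese remainder theorem, $P$ and $Q$ are represented, modulo the orders of $\lambda$ and $\mu$ respectively, by integer polynomials $\sum a_Iy_I$ and $\sum b_Iy_I$. Here $y_I=\prod_{i\in I}y_i$ and $|I|\le D=O(w^{1-\epsilon})$. Thus

$$\sigma\lambda^{P(y)}\mu^{Q(y)}=\sigma\prod_{|I|\le D}\big(\lambda^{a_I}\mu^{b_I}\big)^{y_I}.$$

If all the bits $y_I$ are displayed, each factor on the right is computed by a control. Substituting into $\Phi$ and $\Psi$ gives two rules $f,f'$ that agree exactly when $y\ne0$.

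We now make $y=0$ take a long time to reach. Let $r_1,\dots,r_w$ be the first $w$ primes, with product $N\ge2^w$. At time $t$, let $y_i(t)=[r_i\nmid t+2]$. The sequence $y_I(t)$ has period $N_I=\prod_{i\in I}r_i$. Display the bits $y_I(t),\dots,y_I(t+N_I-1)$ in a ring. The single basic action rotates every ring by one place, using simple assignments.

Add a lamp, updated by $f$ in one environment and by $f'$ in the other. Start it at the common value of these rules for $t=-1$. Each environment is then a single cycle of states. The two environments have the same states through time $N-2$, and different states at time $N-1$. A procedure that executes fewer than $N-1$ actions therefore fails on one of them with probability at least $1/2$.

The number of variables is at most

$$1+|A|^2(w+1)^Dr_w^D=2^{O(w^{1-\epsilon}\log w)}.$$

For $w=\lceil(\log n)^{1+\epsilon}\rceil+1$ and large $n$, this is at most $n$. The bound follows. □

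Over one field, two sequences that satisfy linear recurrences of order $n$ are equal as soon as their first $2n$ terms agree. The construction shows that no polynomial bound holds across characteristics.

COROLLARY 1. *For distinct primes $p,q$, there is an $\epsilon>0$ with the following property. For all large $n$, there are two different periodic 0/1 sequences that agree in their first $2^{(\log n)^{1+\epsilon}}$ terms and satisfy linear recurrences of order at most $n$, one modulo $p$ and the other modulo $q$.*

PROOF. Take $P(y(t))$ and $Q(y(t))$ with $S=\{q\}$. Over its own field, each is a linear combination of the sequences $y_I(t)$, whose periods sum to at most $n$. □

## 6. *Some Particular Repertoires*

6.1 BITS, GROUPS, AND RINGS.

COROLLARY 2. *Inference is possible in polynomial time for a two-valued repertoire if and only if all its operations are affine over $\mathbb F_2$. It is possible for a finite group or ring if and only if the group or ring is nilpotent. In the remaining cases, and for every repertoire containing "if $x=u$ then $y$ else $z$," inference requires $2^{\Omega(n)}$ actions.*

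PROOF. In the positive cases, the $n$-variable rules form a group of order $2^{n^{O(1)}}$. (For bits, we first add exclusive-or to the repertoire.) For bits and rings, this group is generated additively by polynomially many monomials. For groups, it has $n+|A|$ generators, bounded nilpotency class, and bounded exponent.

Each point outside the closure of its predecessors strictly shrinks the subgroup of rules that are trivial at all points so far. So the equational height is polynomial. Theorem 3 then excludes cases (2) and (3) of Theorem 2.

In the negative cases, we exhibit long conjunctions. A nonaffine Boolean operation generates AND or OR with the help of constants [Post, 1941]. In a nonnilpotent group, use iterated commutators. In a nonnilpotent ring, use products. For the conditional, use nesting. □

6.2 AN INTERMEDIATE REPERTOIRE. We use the following consequence of the submatrix lemma of Bhowmick et al. [2014, Lemma 6.3]. That lemma assumes the polynomial Freiman–Ruzsa conjecture for bounded torsion, which was proved by Gowers et al. [2024].

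> Fix $\eta>0$, and let $\zeta$ be a primitive sixth root of unity. If $X,Y\subseteq\mathbb Z_6^r$ satisfy $|\mathbb E_{x\in X,y\in Y}\,\zeta^{x\cdot y}|\ge\eta$, then $x\cdot y$ is constant on some $X'\times Y'$, where $X'$ and $Y'$ have density $2^{-O(r/\log r)}$ in $X$ and $Y$.

THEOREM 5. *The Lamp World modulo 6 requires superpolynomially many actions, but can be inferred with $k\,2^{O(n\log\log n/\log n)}$ actions.*

PROOF. The lower bound follows from Section 3.6 and Theorem 2(2). By Theorem 3, it remains to bound the equational height.

Encode a state in $\mathbb Z_6^r$, with $r=2n+1$, by listing its counters, its lamps, and a constant $1$. Every rule has the form $(L,[L'=0])$ for linear forms $L,L'$. Let $x_1,\dots,x_\ell$ be a sequence in which no point lies in the closure of its predecessors. Then there are linear maps $M_i:\mathbb Z_6^r\to\mathbb Z_6^4$ and a fixed set $R$ such that

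$$M_i(x_j)\in R\ \text{ for } j<i,\qquad M_i(x_i)\notin R.$$

For $p\in\{2,3\}$ and $a\in\mathbb F_p^4$, let $M^a$ be the matrix with entries $a\cdot M_i(x_j)\bmod p$. We repeatedly shrink an index set $J$, initially $\{1,\dots,\ell\}$. Call $a$ *finished* if $M^a$ is constant on $J\times J$.

If $|J|\ge2$, split $J$ into an earlier half $J_0$ and a later half $J_1$. Let $z=M_i(x_i)$ for some $i\in J$. No pair $(i,j)\in J_1\times J_0$ has $M_i(x_j)=z$. Summing over the characters $\chi$ of $\mathbb Z_6^4$ gives

$$\sum_\chi\ \mathbb E_{(i,j)\in J_1\times J_0}\ \chi\big(M_i(x_j)-z\big)=0.$$

A character has one component in $\mathbb F_2^4$ and one in $\mathbb F_3^4$. If both are finished, it contributes $1$, as the trivial character does. Hence some character with an unfinished component $a$ has a mean of magnitude at least $6^{-4}$.

Write its value at $M_i(x_j)$ as $\zeta^{u_i\cdot x_j}$. Apply the cited result to the vectors $(u_i,x_i)$ and $(x_j,0)$, where the extra coordinates ensure distinctness. We obtain $K_1\subseteq J_1$ and $K_0\subseteq J_0$, of density $2^{-O(r/\log r)}$, such that $M^a$ is constant on $K_1\times K_0$.

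Let $\rho$ be the rank of $M^a$ on $J\times J$. By the Frobenius rank inequality, its ranks on $K_1\times J$ and $J\times K_0$ sum to at most $\rho+1$. So we can replace $J$ by $K_1$ or $K_0$ and reduce the rank to at most $(\rho+1)/2$.

If the rank is now below $r/\log r$, pass also to a largest set of indices sharing the same row and the same column of this submatrix. This keeps at least a fraction $3^{-2r/\log r}$ of $J$ and finishes $a$.

Each of the boundedly many vectors $a$ is chosen $O(\log\log r)$ times, and the process stops only when $|J|=1$. Therefore $\ell\le2^{O(r\log\log r/\log r)}$. □

## 7. *Conclusions and Open Problems*

We have identified all finite repertoires for which visible environments can be inferred in polynomial time. For each repertoire, either polynomial time suffices or no amount of computation makes polynomially many actions suffice.

The classification leaves some questions open:

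—Is every repertoire in case (2) of Theorem 2 subexponential? We have proved this only for the Lamp World modulo 6, and even there the bounds are far apart.

—What is the best exponent in case (1)? Ours depends on the repertoire through Ramsey's theorem.

—How does the boundary move if the running time may also depend on the size of the expressions? The conjunctions used in case (3) may require long expressions.
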